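\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\Khat}{\hat{\mathcal K}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rlo}{\underline r}
\newcommand{\rhi}{\overline r}

\begin{document}

\title{Group Testing in Batches:\\ The Cost of the Last Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $S$-stage group testing, $K$ defectives are sought among $N$ items using pools that are chosen $S$ at a time. Aldridge suggested studying this problem information theoretically, and remarked that the number of tests needed is nondecreasing in $S$.

In this paper, we show that it can instead be a sawtooth function of $S$. With noise-free tests and $S$ of the order of the counting bound, the optimal number of tests is asymptotically the counting bound rounded up to a whole number of batches, away from the jumps of this formula. We prove this for $K=N^\theta$ with a suitable quasipolynomially small error probability, and for $\log\log N\ll\log(N/K)\ll\sqrt{\log N}$ with a fixed one. Slightly smaller batches can therefore cost nearly twice as many tests, and no model can do worse. With erasures, a fixed error probability and $\theta>1/2$, we prove the same formula on an explicit part of every tooth, and give bounds elsewhere that meet as the erasure probability tends to one. The main step is a converse for a final nonadaptive stage that holds after arbitrary adaptive testing.
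\end{abstract}

\section{Introduction}

Group testing, which began with Dorfman \cite{dorfman}, is the search for $K$ defective items among $N$ by tests that report whether a pool of items contains a defective. Each outcome carries at most one bit, so about $\log_2\binom NK$ tests are necessary. This is called the \emph{counting bound}. (See \cite{survey} for a survey.)

Strategies can be classified by when the outcomes become available:
\begin{itemize}
\item \textbf{Adaptive testing}, after every test;
\item \textbf{Nonadaptive testing}, only at the end;
\item \textbf{$S$-stage testing}, after every batch of $S$ tests.
\end{itemize}
Write $T^*_{\rm A}$, $T^*_{\rm NA}$ and $T^*_S$ for the numbers of tests required. The third class was put forward by Aldridge \cite{aldridge}, at the end of a paper comparing adaptivity with feedback in channel coding. He stated that $T_S^*$ lies between the other two and is nondecreasing in $S$.

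In this paper, we find the asymptotics of $T^*_S$ in three regimes with growing $K$, defined in Section II, and show that the second statement fails in each. In the two noise-free regimes, for $S$ of the order of $T^*_{\rm A}$ and away from the jumps,
\[ T^*_S\sim S\,\lceil T^*_{\rm A}/S\rceil . \]
The rounding does not come from the accounting, since we allow a short final batch and charge only for the tests in it. Rather, a last stage that must finish the job exactly is very inefficient, so essentially all the information has to be collected before it begins.

Erasures produce the same effect for $K=N^\theta$, $\theta>1/2$, and any fixed error probability. For example, if $\theta=3/4$ and half of the outcomes are erased, then batches of size $T^*_{\rm A}$ need about $T^*_{\rm A}$ tests in all, while batches of size $0.8\,T^*_{\rm A}$ need about $1.6\,T^*_{\rm A}$.

These results follow from Theorem 2, which bounds the worth of a last stage however the earlier tests were chosen. For $\theta>1/2$ and in the limit of heavy erasure the bound is exact: the last stage runs at precisely the nonadaptive rate.

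Section II sets out the model and reviews earlier work. Section III proves the bound on the last stage, Section IV applies it to $S$-stage testing, and Section V lists what is left open. Two longer arguments are in the appendices.

\section{Adaptive and nonadaptive\\ group testing}

We begin with notation. The defective set $\K$ is uniform among the $K$-subsets of $N$ items, and $K$ is known. A pool is \emph{clean} if it contains no defective. Each test is independently erased with a fixed probability $\xi\in[0,1)$. Otherwise it is \emph{negative} if its pool is clean and \emph{positive} if not. In the language of \cite{aldridge}, only defects matter in this model. An item is \emph{cleared} once it has appeared in a negative test.

We must recover $\K$ exactly, with average error probability at most $\epsilon$. Randomised strategies can be made deterministic without increasing this probability. We write $\log$ for $\log_2$, and put
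\[ \lambda=\ln\frac NK,\qquad T_0=\frac{1}{1-\xi}\log\binom NK . \]
Limits are as $N\to\infty$, and `with high probability' means with probability $1-o(1)$.

For comparison, we recall what is known about the two extreme classes.

\begin{theorem}[\cite{bja,coja}]
Let $K\sim N^\theta$, with $\theta,\epsilon\in(0,1)$ fixed, and let $\xi=0$. Then
\[ T^*_{\rm A}\sim T_0,\qquad
T^*_{\rm NA}\sim\max\Big\{1,\frac{\theta}{(1-\theta)\ln2}\Big\}\,T_0 . \]
\end{theorem}

Baldassini, Johnson and Aldridge \cite{bja} also showed that the adaptive capacity with erasures is $1-\xi$. Scarlett \cite{scarlett} and Coja-Oghlan et al \cite{coja} showed that two stages attain the noise-free counting bound. Their second stage is of negligible length; we ask what happens when it is not.

Nonadaptive converses \cite{linear,coja,bay} look for a \emph{disguised} item, each of whose pools contains some other defective. We borrow that idea. Those proofs, however, need pools that are independent of $\K$, which a last stage does not have. Berger and Levenshtein \cite{berger} and M\'ezard and Toninelli \cite{mezard} proved two-stage lower bounds for zero error and independent defectives, where every undetermined item costs a second-stage test. That is no longer so once errors are allowed.

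Aksoylar and Saligrama \cite{aksoylar} gave a mutual information bound for adaptive testing, and noted that the one in \cite{aldridge} assumes identically distributed tests. We use neither bound.

By Theorem 1, the batch size has no first-order effect when $\xi=0$, $\epsilon$ is fixed and $\theta\le\ln2/(1+\ln2)\approx0.409$. So some restriction on the parameters is needed. We work in the following regimes, with $\theta$ fixed.
\begin{itemize}
\item \textbf{Erasure regime}: $0<\xi<1$, $\epsilon\in(0,1)$ is fixed, and $K=N^{\theta+o(1)}$ with $1/2<\theta<1$.
\item \textbf{Reliable regime}: $\xi=0$, $K=N^{\theta+o(1)}$ with $0<\theta<1$, and $\ln^2N\ll\ln(1/\epsilon)\le N^{o(1)}$.
\item \textbf{Dense regime}: $\xi=0$, $\epsilon\in(0,1)$ is fixed, and $\ln\ln N\ll\lambda\ll\sqrt{\ln N}$.
\end{itemize}
Here $x\ll y$ means $x=o(y)$. In all three, $\lambda\to\infty$ and $T_0=\Theta(K\lambda)$.

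\section{The last stage}

Consider a strategy with a \emph{first phase} of $T_1$ fully adaptive tests, followed by a \emph{last stage} of $T_2$ tests chosen together. Define
\[ g(a)=\min\Big\{1-e^{-a},\ \frac{a}{e\ln2}\Big\}. \]
In the erasure regime, put $\gamma=(1-\theta)/\theta<1$ and
\[ \rlo=\frac{\gamma}{e\ln2},\qquad
   \rhi=\frac{g\big(\gamma\ln(1/\xi)\big)}{1-\xi}. \]
Then $\rlo\le\rhi<1$. Also $\rhi/\rlo\le\ln(1/\xi)/(1-\xi)$, which tends to $1$ as $\xi\to1$. In the reliable and dense regimes, put $\rhi=0$.

\begin{theorem}
Consider any of the three regimes.

(a) If $T_1,T_2=O(T_0)$ and the error probability is at most $\epsilon$, then
\[ T_1+\rhi\,T_2\ge(1-o(1))\,T_0 . \]

(b) For fixed $\eta>0$ and large $N$, error probability at most $\epsilon$ is achievable with a nonadaptive first phase, $T_1\le(1+\eta)T_0$ and $T_2\le\eta T_0$.

(c) In the erasure regime, for fixed $\alpha\in[0,1]$, the same is true with
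\[ T_1\le\alpha T_0,\qquad T_2\le\Big(\frac{1-\alpha}{\rlo}+\eta\Big)T_0 . \]
\end{theorem}

In particular, $T^*_{\rm A}\sim T_0$ in each regime. As $\xi\to1$, parts (a) and (c) meet in the line $T_1/T^*_{\rm A}+T_2/T^*_{\rm NA}=1$.

The converse has two steps. If nearly all nondefectives lie in many clean pools, then those pools are redundant and carry little information. On the other hand, exact recovery forces just such redundancy on the last stage. The first step is the following lemma. It holds for an arbitrary family of sets, which is what lets us allow an arbitrary first phase.

\begin{lemma}
Fix a set of items $R$, pools $A_1,\dots,A_m$ and $a>0$. For $X\subseteq R$, let $c_i(X)$ be the number of these pools that contain $i$ and are disjoint from $X$. Let $\F$ be a nonempty family of $k$-subsets of $R$, each satisfying
\[ \Psi_a(X):=\sum_{i\in R}e^{-ac_i(X)}\le L . \]
Then $\log|\F|\le g(a)\,m+k\log(eL/k)$.
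\end{lemma}

\begin{IEEEproof}
Let $X$ be uniform on $\F$. We prove the bound for each term of $g$ in turn.

Select each pool independently with probability $1-e^{-a}$, and reveal which selected pools meet $X$. Given the selection, this takes $(1-e^{-a})m$ bits on average. It confines $X$ to the $V$ items of $R$ that lie in no selected pool disjoint from $X$, and $\E V=\E\Psi_a(X)\le L$. By Jensen's inequality, the remaining entropy is at most $\E\log\binom Vk\le k\log(eL/k)$.

For the second term we use the chain rule in a random order, a device familiar from \cite{radha}, and work in nats. List $X$ in a uniformly random order $I_1,\dots,I_k$, and set
\[ \pi_{t,j}=\PP(A_t\cap X=\emptyset\mid I_1,\dots,I_j). \]
Condition on $I_1,\dots,I_{j-1}$. For each fixed $X'\in\F$, the numbers $e^{-ac_i(X')}/L$ sum to at most $1$. By Gibbs' inequality, the entropy of $I_j$ is therefore at most $\ln L$ plus $a$ times the mean of $c_{I_j}(X')$. Averaging over $X'$ with the conditional law of $X$ gives
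\begin{multline}\label{gibbs}
H(I_j\mid I_1,\dots,I_{j-1})\\
\le\ln L+a\sum_{t=1}^m\E\big[\pi_{t,j-1}\mathbf 1\{I_j\in A_t\}\big].
\end{multline}

Let $\phi(x)=x\ln x$. For $x>0$ and $y\ge0$,
\[ \phi(y)-\phi(x)-\phi'(x)(y-x)\ge x\,\mathbf 1\{y=0\}, \]
by convexity when $y>0$ and with equality when $y=0$. For each $t$, the sequence $\pi_{t,j}$ is a nonnegative martingale, so it stays at zero once there, and $I_j\in A_t$ implies $\pi_{t,j}=0$. Hence
\[ \E\big[\pi_{t,j-1}\mathbf 1\{I_j\in A_t\}\big]\le\E\phi(\pi_{t,j})-\E\phi(\pi_{t,j-1}). \]
The sum over $j$ telescopes to at most $-\phi(\pi_{t,0})\le1/e$. Summing \eqref{gibbs} now gives
\[ \ln|\F|+\ln k!\le k\ln L+am/e, \]
and $k!\ge(k/e)^k$ finishes the proof.
\end{IEEEproof}

From now on we take the strategy to be deterministic and defined on all outcome sequences, so that it can be run on a defective set of any size. Under the \emph{independent prior}, items are defective independently with probability $p=K/N$. This prior gives size exactly $K$ with probability at least $1/(N+1)$, and conditioned on that event it is our uniform prior. Put $M=32(N/K)\ln N$.

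\begin{lemma}
At a fixed time, let $A$ be a set of uncleared items that is determined by the outcomes so far. Then
\[ \PP\big(|A|>M\max\{1,|A\cap\K|\}\big)\le2N^{-3}. \]
\end{lemma}

\begin{IEEEproof}
Use the independent prior and condition on the outcomes. The uncleared items then have the product law conditioned on an increasing event, namely that each positive pool contains a defective. By Harris's inequality \cite{harris}, such conditioning does not raise the probability of a decreasing event. The event in the lemma requires $p|A|>32\ln N$ and $|A\cap\K|\le p|A|/2$. By the Chernoff bound, its probability is at most $N^{-4}$. Returning to the uniform prior costs a factor of $N+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
Parts (b) and (c) adapt known constructions, and are proved in Appendix B. Here we prove (a).

Let $R$ be the set of items that are uncleared after the first phase, and define $c_i$ and $\Psi_a$ using the last-stage pools. Fix $a>0$, and run the strategy on a uniform set of size $k\sim K$. We claim that if $\Psi_a\le Ke^{o(\lambda)}$ with probability bounded away from zero, then
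\begin{equation}\label{key}
(1-\xi)T_1+g(a)T_2\ge(1-o(1))\log\binom NK .
\end{equation}
Indeed, with high probability at most $(1-\xi)T_1+T_0^{2/3}$ first-phase tests are unerased. So we can fix such an erasure pattern for which a constant fraction of the $k$-sets obey the bound on $\Psi_a$. Group these sets by their first-phase outcomes. Within a group, $R$ and the last-stage pools are fixed, so Lemma 1 bounds its size by $2^{g(a)T_2+o(K\lambda)}$. As $\log\binom Nk\sim\log\binom NK$, this proves \eqref{key}.

All the pools $A_t$, of both phases, are determined by the first-phase outcomes, and there are $O(N)$ of them. So by Lemma 2, with high probability
\begin{equation}\label{sizes}
|A_t\cap R|\le M\max\{1,|A_t\cap\K|\}\quad\text{for all }t .
\end{equation}

\emph{The erasure regime.} Let $D=\ln N/\ln(1/\xi)$. Let $U$ count the items $i\in R\setminus\K$ with $c_i\le D$ whose clean last-stage tests are all erased. These items are never cleared. Apply Lemma 2 at the end of testing, to the uncleared items outside the estimate. When the estimate is correct, this set contains no defective. Thus
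\begin{equation}\label{few}
\PP(U\le M)\ge1-\epsilon-o(1).
\end{equation}

Now condition on $\K$ and the first phase, and suppose that \eqref{sizes} holds. The conditional mean $\mu$ of $U$ satisfies
\[ \mu\ge\sum_{i\in R\setminus\K}\xi^{c_i}-1, \]
because $\xi^D=1/N$. Each indicator in $U$ depends on the erasures of at most $D$ clean pools, each holding at most $M$ items of $R$. So the conditional variance is at most $(DM+1)\mu$. If $\mu\ge M\ln^2N$, Chebyshev's inequality gives $U\le M$ conditional probability $O(1/\ln N)$.

Comparing with \eqref{few}, we have $\mu<M\ln^2N=N^{1-\theta+o(1)}$ with probability at least $1-\epsilon-o(1)$. On that event, H\"older's inequality gives
\[ \sum_{i\in R\setminus\K}\xi^{\gamma c_i}\le N^{1-\gamma}(\mu+1)^\gamma\le N^{1-\gamma\theta+o(1)}=N^{\theta+o(1)}. \]
So $\Psi_a\le Ke^{o(\lambda)}$ for $a=\gamma\ln(1/\xi)$, and \eqref{key} is the required bound.

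\emph{The noise-free regimes.} Suppose, for a contradiction, that $T_1\le(1-\eta)T_0$ along a subsequence, for some fixed $\eta>0$. Fix $a$ so small that $g(a)T_2\le\eta T_0/2$, and now let $D=\lceil\lambda/a\rceil$.

Run the strategy on a uniform set $X$ of size $k\sim K$, with $k\le K$. Call $i\in R\setminus X$ \emph{weak} if $c_i\le D$. The items that are not weak contribute at most $k+Ne^{-aD}\le2K$ to $\Psi_a$. Since \eqref{key} fails along every further subsequence, with high probability
\begin{equation}\label{weak}
\text{there are more than $K\lambda^2$ weak items.}
\end{equation}

A \emph{trap} is a pair $(i,B)$, consisting of a weak item $i$ and a set $B$ of $D$ other weak items that meets every clean last-stage pool containing $i$. Any set $F$ of more than $T_2+D$ weak items contains a trap. To see this, note that at most $T_2$ members of $F$ are the only member of $F$ in some last-stage pool. Take any other member $i$, choose a second member of $F$ from each of its clean pools, and pad to size $D$.

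As $T_2=O(K\lambda)$ and $D=O(\lambda)$, we can repeat this, so
\begin{equation}\label{traps}
\text{any $K\lambda^2/2$ weak items contain $K$ disjoint traps.}
\end{equation}

In the reliable regime, take $k=K-2D-1$. By \eqref{weak} and \eqref{traps}, at least half of all $k$-sets $X$ have two disjoint traps $(i,B)$ and $(i',B')$. Consider the $K$-sets
\[ X\cup B\cup B'\cup\{i\}\quad\text{and}\quad X\cup B\cup B'\cup\{i'\}. \]
The added items lie in $R$, so both sets give the same first-phase outcomes as $X$. Both also give the same last-stage outcomes as $X\cup B\cup B'$. So one of them is decoded wrongly. A uniform $K$-set is obtained by adding $2D+1$ random items to $X$, whence
\[ \epsilon\ge\tfrac12N^{-(2D+1)}=e^{-O(\ln^2N)}. \]
This contradicts the definition of the regime.

In the dense regime we need to show that errors are likely, and not just possible. That argument is in Appendix A.
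\end{IEEEproof}

\section{$S$-stage group testing}

An $S$-stage strategy makes its tests in consecutive batches of $S$, each chosen using the outcomes of earlier batches. The last batch alone may be shorter. This is the natural reading of \cite{aldridge}: if every batch had to be full, $T^*_S$ could exceed $T^*_{\rm NA}$, and if every batch could be short, it would equal $T^*_{\rm A}$.

\begin{theorem}
Let $S/T_0\to\sigma\in(0,\infty)$, and put $n=\lceil1/\sigma\rceil$.

(a) In the reliable and dense regimes, if $1/\sigma$ is not an integer, then $T^*_S\sim nS$.

(b) In the erasure regime,
\[ f(\rhi)-o(1)\le T^*_S/T_0\le f(\rlo)+o(1), \]
where
\[ f(r)=\min\Big\{n\sigma,\ (n-1)\sigma+\frac{1-(n-1)\sigma}{r}\Big\}. \]
In particular, $T^*_S\sim nS$ whenever $1/n\le\sigma\le1/(n-1+\rhi)$. For every $\sigma$, the two bounds meet as $\xi\to1$.

If instead $S=o(T_0)$, then $T^*_S\sim T_0$ in all three regimes.
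\end{theorem}

\begin{IEEEproof}
For the lower bounds, suppose that $T\le nS$ tests suffice. At most $(n-1)S$ of them come before the last batch. Since $\rhi<1$, Theorem 2(a) gives
\[ (n-1)S+\rhi\,\big(T-(n-1)S\big)\ge(1-o(1))T_0 . \]
As $(n-1)\sigma<1$, this is impossible for large $N$ when $\rhi=0$. Otherwise it rearranges to the second term of $f(\rhi)$.

For the upper bounds, we pad a nonadaptive first phase to a whole number $m$ of batches, and then run the last stage, over several batches if necessary. In (a) we have $n\sigma>1$, so we can use Theorem 2(b) with $m=n$. In (b) we use Theorem 2(c) with $m=n$ or $m=n-1$, taking $\alpha$ just below $\min\{1,m\sigma\}$, or $\alpha=0$ if $m=0$.

When $S=o(T_0)$ the padding is negligible, so Theorem 2(a) and (b) give the last claim.
\end{IEEEproof}

In the example of Section I we have $\rhi=2/(3e)<1/4$. So $\sigma=0.8$ and $\sigma=1$ both lie in the range where Theorem 3(b) is exact.

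We can now say exactly how much of the monotonicity survives.

\begin{corollary}
For every test model, and all $N$, $K$, $\epsilon$ and $S\le S'$,
\[ T^*_S\le\frac{\lceil S'/S\rceil}{S'/S}\,T^*_{S'}\le2\,T^*_{S'} . \]
Conversely, in the reliable and dense regimes, for every non-integer $x>1$ there are batch sizes with $S'/S\to x$ and $T^*_S/T^*_{S'}\to\lceil x\rceil/x$.
\end{corollary}

\begin{IEEEproof}
For the inequality, replace each batch of size $S'$, except the last, by $\lceil S'/S\rceil$ batches of size $S$, and split the last without padding.

For the converse, let $S'/T_0\to\sigma'$, where $\sigma'>1$ and $x/\sigma'>\lfloor x\rfloor$, and let $S\sim S'/x$. Theorem 3(a) gives $T^*_{S'}\sim S'$ and $T^*_S\sim\lceil x\rceil S$.
\end{IEEEproof}

Letting $x$ decrease to $1$ shows that the factor $2$ cannot be reduced.

Theorem 2 also settles two related problems in the reliable and dense regimes, for $S/T_0\to\sigma\in(0,\infty)$. Suppose a laboratory can run at most $S$ tests per round, and $1/\sigma$ is not an integer. Then, for large $N$, it needs exactly $\lceil1/\sigma\rceil+1$ rounds, which is one more than the counting bound suggests. The proof is that of Theorem 3(a).

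Suppose instead that feedback is delayed, so that pool $t$ may depend only on the first $t-S$ outcomes. Then $(1+o(1))(T_0+S)$ tests are necessary, because the final $S$ tests form a last stage. They are sufficient by Theorem 2(b), with $S$ idle tests between the stages.

\section{Conclusion}

We have bounded the worth of a last stage of group testing after an arbitrary adaptive phase. In three regimes, this makes the cost of $S$-stage testing a sawtooth function of $S$. Monotonicity in $S$ holds up to a factor of two, and in general no better.

Our results do not cover noise-free testing with fixed $\epsilon$ and fixed $\theta$ above $\ln2/(1+\ln2)$, which seems the most interesting remaining case. For a fixed erasure probability, the slope of the falling edge of each tooth is bounded but not determined. Nor do we treat the addition and dilution models, or general models with fixed $K$.

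\section*{Appendix A. \ The dense regime}

We finish the proof of Theorem 2(a), taking $k=K$.

Suppose a defective $i$ is disguised, meaning that each of its pools, in both phases, contains another defective. Then $\K\setminus\{i\}$ gives the same outcomes as $\K$. If $\K$ is decoded correctly, it is therefore the output of the strategy on a set of size $K-1$. So the probability of decoding correctly with a disguised defective is at most $\binom N{K-1}/\binom NK=o(1)$.

Let $\mathcal E$ be the event that $|\K|=K$, that \eqref{sizes} and \eqref{weak} hold, and that no defective is disguised. Then $\PP(\mathcal E)\ge1-\epsilon-o(1)$. For the rest of the proof we use the independent prior, under which $\PP(\mathcal E)\ge N^{-1-o(1)}$.

\emph{Mark} each item independently with probability
\[ \delta=\frac1{2(D+1)M\lambda^2}=e^{-O(\lambda)} . \]
Say that a trap \emph{survives} if all its items are marked and every positive pool meeting it contains an unmarked defective.

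Fix a defective set in $\mathcal E$. Write $k_t=|A_t\cap\K|$, and let $w_i$ be the sum of $\delta^{k_t}$ over the positive pools containing $i$. For large $N$ there are at most $K\lambda^2$ tests, and $k_t\delta^{k_t}\le\delta$. So \eqref{sizes} gives
\[ \sum_{i\in R}w_i\le K\lambda^2M\delta=\frac K{2(D+1)} . \]
Hence at most $K$ items of $R$ have $w_i>1/(2(D+1))$. By \eqref{weak} and \eqref{traps}, there are $K$ disjoint traps avoiding these items.

The two conditions for survival concern the marks of nondefectives and of defectives respectively, so they are independent. By a union bound, each of our traps survives with probability at least $2\beta$, where $\beta=\delta^{D+1}/4$. Thus, with probability at least $\beta$, at least $\beta K$ of them survive. Both $\beta$ and $p^{D+1}$ are $e^{-O(\lambda^2)}=N^{-o(1)}$.

Call an item \emph{free} if it is marked and each of its first-phase pools contains an unmarked defective. Call a pair $(i,B)$, made of $D+1$ distinct free items, \emph{armed} if each last-stage pool containing $i$ either contains an unmarked defective or meets $B$. A surviving trap is armed, since its items lie in $R$ and so all their first-phase pools are positive.

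Let $\mathcal E'$ be the event that there are at least $\beta K$ disjoint armed pairs and no defective is disguised. We have shown that
\begin{equation}\label{armed}
\PP(\mathcal E')\ge\beta\,\PP(\mathcal E)\ge N^{-1-o(1)} .
\end{equation}

Now condition on the marks, the first-phase outcomes, the set of free items, and the status of every item that is not free. By induction on the tests, changing the statuses of free items changes none of this information. So the free items are still independently defective with probability $p$. The conditioning also determines which pairs are armed. If all the items of an armed pair $(i,B)$ are defective, then $i$ is a disguised defective. Therefore
\[ \PP(\mathcal E')\le(1-p^{D+1})^{\beta K}\le\exp\big(-N^{1-o(1)}\big), \]
which contradicts \eqref{armed}.

\section*{Appendix B. \ Two-stage strategies}

\emph{Proof of Theorem 2(b).} We follow Scarlett \cite{scarlett} in recovering $\K$ approximately and then correcting the estimate. We give the details because our regimes differ from his.

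For use in (c), we prove slightly more. Put $\Delta=K^{3/4}$, and call a set \emph{admissible} if its size is in $[K-\Delta,K]$. Our random strategy will have error probability $o(\epsilon)$ for every admissible $\K$.

Let $J=\lceil Ke^{-\eta\lambda/8}\rceil$. Since $\lambda=O(\ln K)$, we may take $\eta$ so small that $J\ge K^{4/5}$. In every regime,
\[ \Delta\ll J,\qquad \ln(1/\epsilon)\ll J,\qquad J\ln(N/\epsilon)\ll K . \]

The first stage has $\lceil(1+\eta)T_0\rceil$ tests, each including each item independently with probability $q$, where $(1-q)^K=1/2$. At least $(1+\eta/2)K\log(N/K)$ of them are unerased, surely if $\xi=0$ and with high probability otherwise.

Let $X$ be admissible, with $j=|\K\setminus X|\ge J$. Then $j'=|X\setminus\K|$ is within $\Delta$ of $j$. An unerased test distinguishes $X$ from $\K$ with probability at least
\[ \tfrac12(1-2^{-j/K})+\tfrac12(1-2^{-j'/K})\ge1-2^{-(j-\Delta)/K}. \]
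So $X$ is consistent with the outcomes with probability at most $e^{-(1+\eta/2-o(1))\lambda j}$. For a given $j$, the number of such sets is at most
\[ (eK/J)^j(eN/J)^{j+\Delta}\le e^{(1+\eta/4+o(1))\lambda j}. \]
Let $\Khat$ be any consistent admissible set. Summing over $j$, the probability that it misses $J$ or more defectives is at most $2^{1-J}=o(\epsilon)$.

The second stage finds the missed defectives by the COMP algorithm \cite{chan}. Its pools include each item outside $\Khat$ with probability $1/(J+1)$, so each test clears a given nondefective there with probability at least $(1-\xi)/(e(J+1))$. Thus $O(J\ln(N/\epsilon))=o(K)$ tests clear them all, except with probability $\epsilon/N$. If $\xi=0$, we also test each item of $\Khat$ individually, at a cost of at most $K=o(T_0)$.

If $\xi>0$, repeating all these individual tests would cost too much. Instead we add $\lceil\eta T_0\rceil$ \emph{reserve} tests to the first stage, drawn as before but not used in choosing $\Khat$. A reserve test is \emph{private} to $i$ if it is unerased and its pool meets $\Khat$ in exactly $\{i\}$.

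The number of tests private to $i\in\Khat$ is binomial with mean $\Theta(\ln N)$. So, for some constant $c>0$, it is below $c\ln N$ with probability at most $N^{-c}$. With high probability this happens to at most $KN^{-c/2}$ items, and otherwise we give up. In the second stage we test each of these items individually $\lceil2\ln N/\ln(1/\xi)\rceil$ times. This takes $o(K)$ tests and, with high probability, reveals all their statuses.

For any other $i\in\Khat$, each private test independently contains a missed defective with probability at most $Jq=N^{-\Omega(1)}$. So with high probability every such $i$ has a private test containing no missed defective. Once the missed defectives are known, that test gives the status of $i$. Rescaling $\eta$ completes the proof.

\emph{Proof of Theorem 2(c).} Take $\alpha'$ just below $\alpha$, or $\alpha'=0$ if $\alpha=0$. With high probability, the first $\lfloor\alpha'N\rfloor$ items include $\alpha'K\pm K^{2/3}$ defectives. If $\alpha'>0$, apply the strategy above to these items, with $\lceil\alpha'K+K^{2/3}\rceil$ in place of $K$ and a small enough $\eta$. It uses at most $\alpha T_0$ first-stage tests and $o(T_0)$ second-stage tests.

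The remaining items include at most $K'=\lceil(1-\alpha')K+K^{2/3}\rceil$ defectives. We treat them in the second stage by the DD algorithm of \cite{abj}, whose analysis we recall. Include each of these items in each pool with probability $1/K'$, and declare an item defective if it is the only uncleared item in a positive test. Such a declaration is always correct.

Suppose there are $m\ge(1+\eta)eK'\ln K'$ unerased tests. With high probability at least $K'\ln K'$ are negative, leaving on average at most $N/K'$ uncleared nondefectives. As $\theta>1/2$, with high probability there are at most $\kappa K'$ of them, for some $\kappa\to0$.

A defective $i$ is the only defective in $m_i$ unerased tests, where $m_i$ is binomial with mean at least $m/(eK')$. Condition on the pools of the defectives and on the contents of the negative tests, with at most $\kappa K'$ nondefectives uncleared. Each of the $m_i$ tests then independently contains an uncleared nondefective with probability at most $\kappa$. So the probability that this case occurs and $i$ is missed is at most
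\[ \E\kappa^{m_i}\le e^{-(1-\kappa)m/(eK')}=o(1/K'). \]

Allowing for erasures, it is enough to use
\[ (1+2\eta)\frac{eK'\ln K'}{1-\xi}\sim(1+2\eta)\frac{1-\alpha'}{\rlo}\,T_0 \]
tests. Taking $\alpha'$ close enough to $\alpha$ and rescaling $\eta$ gives (c).

\end{document}
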